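\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\EXP}{\mathbb{E}}
\newcommand{\Perr}{P_{\mathsf{err}}}
\newcommand{\sBP}{\hat{s}^{\mathsf{BP}(k)}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}

\begin{document}

\title{Optimality of Belief Propagation in Crowdsourced Classification\\via Disagreement Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Labels collected from a crowd are noisy, and Belief Propagation (BP) is a standard way to aggregate them. Ok, Oh, Shin and Yi proved that, under the Dawid-Skene model on a sparse random graph with enough workers per task, $k$ iterations of BP come within $2^{-k+1}$ of the smallest possible error rate. We give a short proof of this theorem that does not analyze the BP recursion. BP is the exact MAP estimator of a resampled copy of the labels. It can therefore lose to another estimator only by the probability that the copy and the truth disagree along a long path, and Hoeffding's inequality bounds this probability. The proof gives an explicit number of workers per task, removes an assumption on the reliabilities, and extends to more than two classes.
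\end{abstract}

\section{Introduction}

A crowdsourcing system buys labels from workers whose reliability it does not know. To compensate, it gives each task to several workers and combines their answers. A good rule for combining them has to estimate the labels and the reliabilities together, since each is evidence about the other. The usual model for this problem is due to Dawid and Skene \cite{ds}. In this model the Maximum A Posteriori (MAP) estimator has the smallest error rate, but it is defined by a sum over all labellings. Belief Propagation (BP) is a fast approximation to it \cite{liu}.

Ok, Oh, Shin and Yi \cite[Theorem~1]{oosy} showed that this approximation asymptotically loses nothing on a random regular assignment graph, once the number of workers per task exceeds a constant. The purpose of this paper is to give a simpler proof. To label a given task, BP reads only the answers near that task. Draw a second labelling from the posterior given those answers. The proof rests on the following observation:
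\begin{quote}
\centering\em
Unless they disagree along a long path,\\ the true labels and the resampled labels can be exchanged.
\end{quote}

\vspace{0.05in}
\noindent{\bf Contribution.}
We prove the theorem of \cite{oosy} in full, including the rate $2^{-k+1}$. Like the original proof, ours uses two standard facts: BP is exact on trees, and the random graph is locally a tree. The rest consists of one exchange of labels (Lemma~\ref{lem:swap}) and one union bound (Lemma~\ref{lem:path}). It needs no oracle estimator, no recursion for magnetizations and no derivative estimates.

The argument also proves more. With $r$ tasks per worker and $\mu=\EXP[2p_u-1]>0$, where $p_u$ is the reliability of worker $u$, it shows that $4\mu^{-2}\log(16r/\mu^2)$ workers per task are enough. It does not use the hypothesis $\EXP[(2p_u-1)^2]<1$, and it applies to any number of classes with general confusion matrices. Both of these extensions were left open in \cite{oosy}.

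\vspace{0.05in}
\noindent{\bf Related work.}
The theorem was proved for $r=2$ in \cite{icml} and for all $r$ in \cite{oosy}, and we know of no other proof for general $r$. The proof in \cite{oosy} follows the strategy of Mossel, Neeman and Sly \cite{mns} for community detection. It places the MAP estimator between BP and an oracle that knows the labels on the boundary of a neighborhood. It then shows that the BP recursion contracts the difference between the two, using a gradient bound, the mean value theorem and a concentration estimate for the magnetizations. The hypothesis $\EXP[(2p_u-1)^2]<1$ keeps the gradient bounded.

For community detection, the contraction method has since been shortened and sharpened. Abbe, Cornacchia, Gu and Polyanskiy \cite{acgp} contract a Bhattacharyya potential. Yu and Polyanskiy \cite{yp} contract a metric based on channel degradation and cover every signal-to-noise ratio, and Gu and Polyanskiy \cite{gp} study larger alphabets. These results concern pairwise interactions, whereas a worker couples $r$ labels. For sparse graph codes, Kudekar and Macris \cite{km} compare BP with MAP decoding through cluster expansions, which also lead to sums over paths. Schmidt and Zdeborov\'a \cite{sz} study a dense limit of the Dawid-Skene model and find regions where message passing is not optimal.

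Our method comes from disagreement percolation. The idea of exchanging two samples of a Markov field on a cluster where they disagree is due to van den Berg \cite{vdb}; see also \cite{vdbm}. The fact that a posterior sample has the same joint law with the data as the ground truth is known as the Nishimori identity \cite{zk}. What we add is to apply the exchange to the ground truth and a sample from the \emph{local} posterior, which compares BP directly with an arbitrary estimator, and to control a whole disagreement path by a single vote.

\vspace{0.05in}
\noindent{\bf Organization.}
Section~\ref{sec:prelim} defines the model and the estimators, and Section~\ref{sec:main} states the results. Section~\ref{sec:thm-pf} derives them from three lemmas, which are proved in Section~\ref{sec:lem-pf}. Section~\ref{sec:conclusion} discusses the scope of the method.

\section{Preliminaries}\label{sec:prelim}

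We keep the notation of \cite{oosy}. Logarithms are natural.

\subsection{Crowdsourced Classification Problem}

An assignment is a bipartite graph $G=(V,W,E)$ between a set $V$ of $n$ tasks and a set $W$ of workers. We write $N_u$ for the tasks of worker $u$ and $M_i$ for the workers of task $i$. The graph is $(\ell,r)$-regular if $|M_i|=\ell$ and $|N_u|=r$ for all $i$ and $u$, so that $|W|=n\ell/r$. A \emph{random} $(\ell,r)$-regular graph is drawn uniformly from all such graphs.

The true labels $s_i\in\{-1,+1\}$ are uniform, and the reliabilities $p_u\in[0,1]$ have a common distribution $\pi$. All of them are independent of each other and of $G$. Given these variables, each edge $(i,u)\in E$ independently carries an answer $A_{iu}$, which is $s_i$ with probability $p_u$ and $-s_i$ otherwise. Our only assumption on $\pi$ is
\[
\mu:=\EXP[2p_u-1]>0 .
\]
Probabilities are taken for a fixed $G$ unless we say that $G$ is random.

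\subsection{MAP Estimator}

An estimator $\hat s$ is a function of the answers $A$, and may depend on $G$ and $\pi$. Its error rate is
\[
\Perr(\hat s):=\frac1n\sum_{i\in V}\Pr[\hat s_i(A)\ne s_i].
\]
The minimum is attained by the MAP estimator $\hat s^*$, which outputs for each $i$ a most probable value of $s_i$ given $A$.

For an array of answers $a$ and a labelling $x\in\{-1,+1\}^V$, the factor of worker $u$ is
\[
f_u(x_{N_u}):=\EXP\bigl[p_u^{c_u}(1-p_u)^{|N_u|-c_u}\bigr],
\qquad c_u:=|\{i\in N_u: a_{iu}=x_i\}| .
\]
We suppress its dependence on $a$. Different workers answer independently given $s$. Hence, if $A_U$ denotes all the answers of a set $U\subseteq W$ of workers,
\begin{equation}\label{eq:factor}
\Pr[s=x,\ A_U=a_U]=2^{-n}\prod_{u\in U}f_u(x_{N_u}).
\end{equation}

\subsection{Belief Propagation}

BP uses the factors at $a=A$. It starts from uniform messages $m^0_{u\to i}$ and iterates
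\begin{align*}
m^{t+1}_{i\to u}(x_i)&\propto\prod_{v\in M_i\setminus\{u\}}m^t_{v\to i}(x_i),\\
m^{t+1}_{u\to i}(x_i)&\propto\sum_{x_{N_u\setminus\{i\}}}f_u(x_{N_u})\prod_{j\in N_u\setminus\{i\}}m^{t+1}_{j\to u}(x_j),\\
b^{t+1}_i(x_i)&\propto\prod_{u\in M_i}m^{t+1}_{u\to i}(x_i),
\end{align*}
where each left-hand side is normalized to sum to one. The normalization is possible for every $\pi$: almost surely $f_u(s_{N_u})>0$ for all $u$, so every message stays positive at the true label. The output after $k$ iterations is $\sBP_i:=\arg\max_{x_i}b^k_i(x_i)$, with ties broken in a fixed order.

For a task $\rho$, let $G_{\rho,2k}$ be the subgraph induced by the nodes at distance at most $2k$ from $\rho$. Let $W_{\rho,2k}$ be its set of workers, and let its boundary $\partial V_{\rho,2k}$ be the set of tasks at distance exactly $2k$. Let $A_{\rho,2k}$ be the answers on its edges. Workers lie at odd distance from $\rho$, so $A_{\rho,2k}$ consists of all the answers of the workers in $W_{\rho,2k}$. The only fact about BP that we use is its exactness on trees \cite{pearl}.

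\begin{property}\label{prop:tree}
If $G_{\rho,2k}$ is a tree, then $b^k_\rho(x_\rho)=\Pr[s_\rho=x_\rho\mid A_{\rho,2k}]$ for each label $x_\rho$.
\end{property}

\section{Performance Guarantees of BP}\label{sec:main}

\subsection{Exact Optimality of BP for large $\ell$}

\begin{theorem}\label{thm:main}
Let $G$ be a random $(\ell,r)$-regular graph with $n$ tasks, let $\mu>0$, and put $\gamma:=\ell(r-1)e^{-(\ell-1)\mu^2/2}$. For every $k\ge1$,
\begin{equation}\label{eq:general}
0\;\le\;\EXP\Bigl[\Perr(\sBP)-\min_{\hat s}\Perr(\hat s)\Bigr]\;\le\;2\gamma^k+\frac{16k^2(4\ell r)^{2k}}{n},
\end{equation}
where the expectation is over $G$. In particular, suppose that
\[
\ell\;\ge\;C_{r,\mu}:=\frac{4}{\mu^2}\log\frac{16r}{\mu^2},
\]
and that $\ell$ and $r$ are constants or, more generally, $\ell r=O(\log n)$. Then for all sufficiently large $n$ and all $1\le k\le\log\log n$,
\begin{equation}\label{eq:main}
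\EXP\Bigl[\Perr(\sBP)-\min_{\hat s}\Perr(\hat s)\Bigr]\;\le\;2^{-k+1}.
\end{equation}
\end{theorem}

With $k=\lfloor\log\log n\rfloor$ the gap tends to zero, so BP is asymptotically optimal. Inequality \eqref{eq:main} is Theorem~1 of \cite{oosy}, with an explicit constant and without the hypothesis $\EXP[(2p_u-1)^2]<1$.\footnote{The statement in \cite{oosy} displays the two error rates in the opposite order, which makes the difference nonpositive. Its proof bounds the nonnegative difference in \eqref{eq:main}, and so do we.}

\subsection{Exact Optimality of BP for Multiple Classes}

Now let the labels be uniform on $[K]=\{1,\dots,K\}$, where $K\ge2$. In place of reliabilities, the workers have i.i.d.\ stochastic $K\times K$ matrices $P_u$, and worker $u$ gives the answer $c$ to a task of class $d$ with probability $P_u(d,c)$. BP is defined as before, with $f_u(x_{N_u}):=\EXP\prod_{i\in N_u}P_u(x_i,a_{iu})$. Put
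\[
\bar P:=\EXP[P_u],\qquad
\beta:=\max_{d\ne d'}\sum_{c\in[K]}\sqrt{\bar P(d,c)\bar P(d',c)} .
\]
By the Cauchy-Schwarz inequality $\beta\le1$, with $\beta<1$ exactly when the rows of $\bar P$ are distinct.

\begin{theorem}\label{thm:multi}
In the model with $K$ classes, \eqref{eq:general} holds with $\gamma:=(K-1)\ell(r-1)\beta^{\ell-1}$. If the rows of $\bar P$ are distinct, then the second part of Theorem~\ref{thm:main} also holds, with $C_{r,\mu}$ replaced by a constant that depends only on $r$, $K$ and $\beta$.
\end{theorem}

\section{Proofs of Theorems}\label{sec:thm-pf}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an $(\ell,r)$-regular graph $G$ and a task $\rho$ such that $G_{\rho,2k}$ is a tree, and root the tree at $\rho$. Given $(s,A)$, draw a second labelling $s'$ of $V$ from the local posterior:
\begin{equation}\label{eq:copy}
\Pr[s'=y\mid s,A]:=\Pr[s=y\mid A_{\rho,2k}].
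\end{equation}
By construction,
\begin{equation}\label{eq:same-law}
(s',A_{\rho,2k})\ \text{ has the same law as }\ (s,A_{\rho,2k}).
\end{equation}
A \emph{disagreement path} is a path in the tree that starts at $\rho$, ends at a task, and has $s_i\ne s'_i$ at each of its tasks $i$, endpoints included. Let $\cD$ be the event that some disagreement path reaches $\partial V_{\rho,2k}$.

The first lemma bounds the loss of BP by the probability of $\cD$. It is proved in Section~\ref{sec:swap-pf}.

\begin{lemma}\label{lem:swap}
If $G_{\rho,2k}$ is a tree, then every estimator $\hat s$ satisfies
\[
\Pr[\sBP_\rho\ne s_\rho]\;\le\;\Pr[\hat s_\rho(A)\ne s_\rho]+\Pr[\cD].
\]
\end{lemma}

The second lemma, proved in Section~\ref{sec:path-pf}, bounds this probability.

\begin{lemma}\label{lem:path}
If $G_{\rho,2k}$ is a tree, then $\Pr[\cD]\le2\gamma^k$.
\end{lemma}

The third is the standard fact that a random regular graph is locally a tree. In \cite{oosy} a bound of this kind is quoted from \cite[Lemma~5]{kos}. We include a proof in Section~\ref{sec:tree-pf} only for completeness.

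\begin{lemma}\label{lem:tree}
For a random $(\ell,r)$-regular graph $G$ and any task $\rho$,
\[
\Pr[G_{\rho,2k}\text{ is not a tree}]\;\le\;16k^2(4\ell r)^{2k}/n .
\]
\end{lemma}

Apply Lemmas~\ref{lem:swap} and~\ref{lem:path} with $\hat s=\hat s^*$. The excess error of BP at $\rho$ is at most $2\gamma^k$ if $G_{\rho,2k}$ is a tree, and at most $1$ otherwise. Averaging over $\rho$ and $G$ with Lemma~\ref{lem:tree} gives \eqref{eq:general}.

Now let $\ell\ge C_{r,\mu}$. The inequality $z\le e^{z-1}$ at $z=\ell\mu^2/4$ gives $\ell\le4\mu^{-2}e^{\ell\mu^2/4-1}$. Since $\mu\le1$,
\begin{equation}\label{eq:gamma}
\gamma\;\le\;\frac{4r}{\mu^2}\,e^{-\ell\mu^2/4}\;\le\;\frac14 ,
\end{equation}
so $2\gamma^k\le2^{-k}$. For $k\le\log\log n$ and $\ell r=O(\log n)$, the last term of \eqref{eq:general} is at most $e^{O((\log\log n)^2)}/n$. For large $n$ this is less than $1/\log n\le2^{-k}$, and \eqref{eq:main} follows. \qed

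\subsection{Proof of Theorem~\ref{thm:multi}}

Equation \eqref{eq:factor} holds with $K^{-n}$ in place of $2^{-n}$. Property~\ref{prop:tree} and the proof of Lemma~\ref{lem:swap} do not depend on the number of classes. It remains to prove Lemma~\ref{lem:path} for the new $\gamma$, which we do with the classical Bhattacharyya bound.

Fix a path from $\rho$ to $\partial V_{\rho,2k}$. Let $I$ be the set of its first $k$ tasks, and let $F$ be the set of edges from these tasks to their children. Then $|F|\ge k(\ell-1)$, and the edges of $F$ belong to distinct workers. Given $s_I=x$, the answers on $F$ are therefore independent, with likelihood $L(x):=\prod_{(i,u)\in F}\bar P(x_i,A_{iu})$. If $x,y\in[K]^I$ differ in every coordinate, then
\[
\Pr[L(y)\ge L(x)\mid s_I=x]\;\le\;\EXP\Bigl[\sqrt{L(y)/L(x)}\Bigm|s_I=x\Bigr]\;\le\;\beta^{k(\ell-1)} .
\]
Call $x$ \emph{beaten} if $L(y)\ge L(x)$ for one of the $(K-1)^k$ such $y$. On a disagreement path, at least one of $s_I$ and $s'_I$ is beaten. By \eqref{eq:same-law} these two events are equally likely, and each has probability at most $(K-1)^k\beta^{k(\ell-1)}$. There are at most $(\ell(r-1))^k$ paths, so $\Pr[\cD]\le2\gamma^k$, and \eqref{eq:general} follows as before. If $\beta<1$, then $\gamma\le1/4$ for all $\ell$ above a constant depending on $r$, $K$ and $\beta$, which gives \eqref{eq:main}. \qed

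\section{Proofs of Lemmas}\label{sec:lem-pf}

\subsection{Proof of Lemma~\ref{lem:swap}}\label{sec:swap-pf}

Fix $a$ with $\Pr[A=a]>0$. By \eqref{eq:factor} and \eqref{eq:copy}, as a function of $(x,y)$,
\begin{equation}\label{eq:joint}
\Pr[s=x,\ s'=y\mid A=a]\;\propto\;\prod_{u\in W_{\rho,2k}}f_u(x_{N_u})f_u(y_{N_u})\prod_{u\notin W_{\rho,2k}}f_u(x_{N_u}).
\end{equation}
Take a pair $(x,y)$ for which $\cD$ fails. Let $Q$ be the set of tasks reached by its disagreement paths, so $Q$ is empty if $x_\rho=y_\rho$ and contains $\rho$ otherwise. Exchange $x_i$ and $y_i$ for every $i\in Q$. This does not change the set of tasks where the two labellings differ, so it does not change $Q$. The exchange is thus an involution on the pairs for which $\cD$ fails, and it interchanges $x_\rho$ and $y_\rho$.

The exchange also preserves \eqref{eq:joint}. A worker with no task in $Q$ is unaffected. Suppose that worker $u$ has a task in $Q$. Since $Q$ misses $\partial V_{\rho,2k}$, we have $u\in W_{\rho,2k}$. The parent of $u$ lies in $Q$, and hence so does every task of $u$ at which $x$ and $y$ differ. The whole vectors $x_{N_u}$ and $y_{N_u}$ are therefore interchanged, and $f_u(x_{N_u})f_u(y_{N_u})$ keeps its value. Averaging over $a$, we conclude that
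\begin{equation}\label{eq:swap}
\Pr[\hat s_\rho(A)\ne s'_\rho,\ \cD^c]=\Pr[\hat s_\rho(A)\ne s_\rho,\ \cD^c].
\end{equation}

By \eqref{eq:copy} and Property~\ref{prop:tree}, the law of $s'_\rho$ given \emph{all} the answers $A$ is $b^k_\rho$. So $\sBP_\rho$, which is a function of $A_{\rho,2k}$, is a MAP estimator of $s'_\rho$ from $A$. Using \eqref{eq:same-law}, this optimality, and \eqref{eq:swap} in turn,
\[
\Pr[\sBP_\rho\ne s_\rho]
=\Pr[\sBP_\rho\ne s'_\rho]
\le\Pr[\hat s_\rho(A)\ne s'_\rho]
\le\Pr[\hat s_\rho(A)\ne s_\rho]+\Pr[\cD],
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:path}}\label{sec:path-pf}

Fix a path from $\rho$ to $\partial V_{\rho,2k}$. Let $F$ be the set of edges from its first $k$ tasks to their children, so that $|F|\ge k(\ell-1)$. Define the net vote of these edges for a labelling $x$ by
\[
S(x):=\sum_{(i,u)\in F}A_{iu}\,x_i .
\]
A worker has only one parent, so the edges of $F$ belong to distinct workers. Hence $S(s)$ is a sum of $|F|$ independent $\pm1$ variables of mean $\mu$, and Hoeffding's inequality \cite{hoeffding} gives
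\[
\Pr[S(s)\le0]\;\le\;e^{-|F|\mu^2/2}\;\le\;e^{-k(\ell-1)\mu^2/2}.
\]
By \eqref{eq:same-law}, the same bound holds for $S(s')$. If the path is a disagreement path, then $S(s')=-S(s)$, so one of the two sums is at most $0$. There are at most $(\ell(r-1))^k$ paths from $\rho$ to $\partial V_{\rho,2k}$, and so
\[
\Pr[\cD]\;\le\;(\ell(r-1))^k\cdot2e^{-k(\ell-1)\mu^2/2}\;=\;2\gamma^k,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}\label{sec:tree-pf}

This is the usual switching argument; see, e.g., \cite{mckay}. We may assume that the claimed bound is less than $1$, which implies $4k+2\ell r\le n\ell/2$.

Let $\mathcal N(H)$ be the number of $(\ell,r)$-regular graphs that contain an edge set $H$. Suppose that $|H|<4k$ and $(i,u)\notin H$. A graph containing $H\cup\{(i,u)\}$ has at least $n\ell-4k-2\ell r\ge n\ell/2$ edges $(j,v)\notin H$ with $j\notin N_u$ and $v\notin M_i$. Replacing $(i,u),(j,v)$ by $(i,v),(j,u)$ gives an $(\ell,r)$-regular graph containing $H$. Each graph arises in at most $\ell r$ ways, because $v$ is now a neighbor of $i$ and $j$ is a neighbor of $u$. Thus $\mathcal N(H\cup\{(i,u)\})\le(2r/n)\,\mathcal N(H)$. It follows that any $h\le4k$ prescribed edges are all present with probability at most $(2r/n)^h$.

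If $G_{\rho,2k}$ is not a tree, take one of its edges outside a breadth-first search tree from $\rho$, together with the tree paths from $\rho$ to the two ends of that edge. These $h\le4k$ edges form a path of length $h-1$ from $\rho$, followed by an edge back to an earlier vertex of the path. The expected number of such subgraphs is at most
\[
\sum_{h=1}^{4k}h\Bigl(\frac{n\ell}{r}\Bigr)^{\lceil(h-1)/2\rceil}n^{\lfloor(h-1)/2\rfloor}\Bigl(\frac{2r}{n}\Bigr)^{h}
=\frac1n\sum_{h=1}^{4k}h\,(2\ell)^{\lceil(h-1)/2\rceil}(2r)^{\lfloor(h-1)/2\rfloor+1}
\le\frac{16k^2(4\ell r)^{2k}}{n},
\]
and Markov's inequality finishes the proof. \qed

\section{Conclusion and Discussion}\label{sec:conclusion}

The optimality of BP for large $\ell$ follows from two features of the model. The likelihood factorizes over workers, which permits the exchange in Lemma~\ref{lem:swap}. Each task also has at least $\ell-1$ votes of its own, so extending a disagreement path by one task costs a factor exponentially small in $\ell$, while there are at most $\ell(r-1)$ ways to extend it.

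Neither feature depends on regularity. Consider any graph in which each worker has at most $r$ tasks and each task has at least $C_{r,\mu}$ workers. In Section~\ref{sec:path-pf}, a path whose first $k$ tasks form the set $I$ is then a disagreement path with probability at most $2\prod_{i\in I}e^{-(|M_i|-1)\mu^2/2}$. A task $i$ has at most $|M_i|(r-1)$ grandchildren, so summing one generation at a time with \eqref{eq:gamma} gives $\Pr[\cD]\le2\cdot4^{-k}$. The optimality gap of BP on such a graph is therefore at most $2\cdot4^{-k}$ plus the fraction of tasks $\rho$ for which $G_{\rho,2k}$ is not a tree.

Two questions raised in \cite{oosy} are not answered by this argument. The union bound gives nothing when $\gamma\ge1$, so it does not decide for which small $\ell$ BP is optimal. The proof also needs a tree neighborhood, so it does not describe BP after the iterations have begun to go around cycles.

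\begin{thebibliography}{99}

\bibitem{ds} A.~P. Dawid and A.~M. Skene, ``Maximum likelihood estimation of observer error-rates using the EM algorithm,'' \emph{Journal of the Royal Statistical Society, Series C}, vol.~28, pp.~20--28, 1979.

\bibitem{liu} Q.~Liu, J.~Peng, and A.~Ihler, ``Variational inference for crowdsourcing,'' in \emph{Proc. NIPS}, 2012.

\bibitem{oosy} J.~Ok, S.~Oh, J.~Shin, and Y.~Yi, ``Optimal inference in crowdsourced classification via belief propagation,'' arXiv:1602.03619.

\bibitem{icml} J.~Ok, S.~Oh, J.~Shin, and Y.~Yi, ``Optimality of belief propagation for crowdsourced classification,'' in \emph{Proc. ICML}, 2016, pp.~535--544.

\bibitem{mns} E.~Mossel, J.~Neeman, and A.~Sly, ``Belief propagation, robust reconstruction and optimal recovery of block models,'' \emph{Annals of Applied Probability}, vol.~26, pp.~2211--2256, 2016.

\bibitem{acgp} E.~Abbe, E.~Cornacchia, Y.~Gu, and Y.~Polyanskiy, ``Stochastic block model entropy and broadcasting on trees with survey,'' arXiv:2101.12601.

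\bibitem{yp} Q.~Yu and Y.~Polyanskiy, ``Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations,'' arXiv:2211.15242.

\bibitem{gp} Y.~Gu and Y.~Polyanskiy, ``Uniqueness of BP fixed point for the Potts model and applications to community detection,'' arXiv:2303.14688.

\bibitem{km} S.~Kudekar and N.~Macris, ``Decay of correlations for sparse graph error correcting codes,'' arXiv:0903.1842.

\bibitem{sz} C.~Schmidt and L.~Zdeborov\'a, ``Dense limit of the Dawid-Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms,'' arXiv:1803.04924.

\bibitem{vdb} J.~van den Berg, ``A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet,'' \emph{Communications in Mathematical Physics}, vol.~152, pp.~161--166, 1993.

\bibitem{vdbm} J.~van den Berg and C.~Maes, ``Disagreement percolation in the study of Markov fields,'' \emph{Annals of Probability}, vol.~22, pp.~749--763, 1994.

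\bibitem{zk} L.~Zdeborov\'a and F.~Krzakala, ``Statistical physics of inference: Thresholds and algorithms,'' \emph{Advances in Physics}, vol.~65, pp.~453--552, 2016.

\bibitem{pearl} J.~Pearl, \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem{kos} D.~R. Karger, S.~Oh, and D.~Shah, ``Budget-optimal task allocation for reliable crowdsourcing systems,'' \emph{Operations Research}, vol.~62, pp.~1--24, 2014.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, pp.~13--30, 1963.

\bibitem{mckay} B.~D. McKay, ``Subgraphs of random graphs with specified degrees,'' \emph{Congressus Numerantium}, vol.~33, pp.~213--223, 1981.

\end{thebibliography}

\end{document}
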